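\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Stable Ad Hoc Reward Assignment via Memory:\\ Sharp Worst-Case Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward attribution lets a team adapt to a new configuration by dividing the external reward among its members. Ideally, replacing one of $K$ agents should disturb only a few of the others. We determine how much of the optimal assignment value can be kept under this requirement, in the worst case over environments and without limits on computation. Each agent's stand-alone value is at most $1$, and an additive loss of $\eps K$ is allowed. Our main result is that a \emph{memoryless} rule, which sees only the current team and a random seed, can keep no constant fraction. On instances with exponentially many behaviors per agent, any constant fraction forces $\Omega(K)$ teammates to change their policies and $Q$-functions after one replacement. If the number of behaviors is capped at $e^D$, with $K^{2/3}\log K\le D=o(K)$, the threshold for $o(K)$ policy changes is exactly $1-1/e$. With memory, it is exactly $3/4$ for deterministic rules, and $1$ for randomized rules when the replacements are fixed in advance. Below these last two thresholds, the disturbance can be bounded independently of $K$.
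\end{abstract}

\section{Introduction}

In \emph{ad hoc team play}~\citep{stone}, agents must work in teams that they did not train with. \citet{collaq} proposed a mechanism for this in multi-agent reinforcement learning (MARL). The external reward is split into \emph{perceived rewards}, one per agent, so as to maximize the sum of the agents' individual values. The split is a function of the current team. When a unit is added, removed or swapped, the split changes and the other agents adapt. Their algorithm, CollaQ, learns this dependence through an interactive term in each $Q$-function.

For this picture to scale, the dependence should be mild. \citet{collaq} prove that an agent can ignore teammates who are far away, but their bound gives nothing when everyone competes in one region. Yet replacing one agent changes the optimal \emph{value} by at most one agent's worth, in any geometry. It is natural to expect that a good \emph{assignment} can be equally stable, at least if we settle for a constant fraction of the optimum.

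We show that this is false in general, and we find what restores it. Table~\ref{tab} gives the fraction of the optimum that can be guaranteed when one replacement may change only $o(K)$ of the $K$ policies.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Rule & Behaviors per agent & Threshold & Theorem\\
\midrule
Memoryless, randomized & unrestricted & $0$ & \ref{thm:zero}\\
Memoryless, randomized & $\le e^D$, with $K^{2/3}\log K\le D=o(K)$ & $1-1/e$ & \ref{thm:small}\\
With memory, deterministic & unrestricted & $3/4$ & \ref{thm:memory}\\
With memory, randomized & unrestricted & $1$ & \ref{thm:memory}\\
\bottomrule
\end{tabular}
\caption{Worst-case thresholds, allowing an additive loss $\eps K$. Above each of the first three, $\Omega(K)$ policies must change. The last row assumes that the replacements are fixed in advance.}
\label{tab}
\end{table}

The first row is our main result. It also answers two questions about representation. On the hard instances, a constant fraction of the optimum requires that \textbf{(1)} agents who attend to their $W$ highest-scoring teammates have $W=\Omega(K)$, and \textbf{(2)} any additive decomposition of the perceived rewards has terms that involve $\Omega(K)$ agents.

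The key observation is that a stable rule would let two nearly disjoint teams, drawn from the same unknown population, agree on a job for an agent that they share. A useful job carries much information about that population. Two noisy samples almost never agree exactly on so much information.

\textbf{Related Works.} The stability of algorithms under one input change was formalized by \citet{varma}. For submodular maximization, \citet{mcmeel} prove linear lower bounds for particular families of algorithms. For constraint satisfaction, \citet{fleming} prove polynomial lower bounds for all algorithms. Our main bound concerns a different change, the replacement of a whole agent. It is linear, and it holds for all memoryless algorithms and every constant approximation ratio.

\section{Stable Multi-Agent Reward Assignment}

\textbf{Basic Setting.} An instance consists of a finite MDP with discount $\gamma\in(0,1)$, a set $\cX$ of start states, and an external reward $\vr_e\ge0$ supported on $M$ state-action pairs, called \emph{sites}. A team is a vector $\vs\in\cX^K$. Agent $j$ runs its own copy of the MDP from $s_j$. Different capabilities correspond to different parts of the MDP. An empty slot corresponds to a state from which no site can be reached.

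A \emph{plan} gives each agent a policy $\pi_j$ and a perceived reward $\vr_j\ge0$, with $\sum_j\vr_j\le\vr_e$. Write $R=(\vr_1,\dots,\vr_K)$, and let $\mu_j\in\mathbb R_+^M$ be the discounted occupancy of the sites under $\pi_j$. The value of the plan and the optimal value are
\begin{equation}
U=\sum_{j=1}^K\langle\mu_j,\vr_j\rangle,\qquad J^*(\vs)=\max U=\max_R\sum_{j=1}^KV(s_j;\vr_j).
\end{equation}
Here $V(\cdot\,;\vr)$ and $Q(\cdot,\cdot\,;\vr)$ are the optimal single-agent value functions for reward $\vr$. This is the objective of \citet{collaq} with unit preference weights. Their agents act optimally for $\vr_j$. We allow any policy in a plan, so our lower bounds include that case.

For fixed policies, it is best to give each site to an agent who occupies it most. Hence
\begin{equation}\label{eq:F}
U\le F(\mu_1,\dots,\mu_K):=\sum_x r_e(x)\max_j\mu_j(x),
\end{equation}
with equality for that assignment. All logarithms are natural.

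\subsection{Basic Assumption}

\begin{assumption}
Every start state $s\in\cX$ satisfies $V(s;\vr_e)\le1$.
\end{assumption}

This fixes the scale. It implies that $J^*$ changes by at most $1$ when one agent is replaced.

\textbf{Churn.} Suppose $\vs$ and $\vs'$ differ only in slot $i$. We compare their plans by
\[
d_\pi=\sum_{j\ne i}\mathrm{TV}(\pi_j,\pi_j'),\qquad
d_Q=\sum_{j\ne i}\max_a\big|Q(s_j,a;\vr_j)-Q(s_j,a;\vr'_j)\big|,
\]
where TV is the total variation distance between the laws of the agent's trajectory. Both quantities are at most $K$. A swap is a removal followed by an addition, so one of those two steps incurs at least half of its churn.

\textbf{Rules.} A \emph{memoryless} rule maps the current team and a random seed to a plan. The seed stays fixed when the team changes; random agent IDs are an example. A rule \emph{with memory} sees teams $\vs^0,\vs^1,\dots$, each differing from the last in at most one slot, and may use the whole past. All rules know the MDP, are centralized, and have unlimited computation.

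The \emph{threshold} in Table~\ref{tab} is the supremum of all $\rho$ with the following property. For every $\eps>0$ there is a function $b(K)=o(K)$ such that every instance in the class has a rule with $\E U\ge\rho J^*-\eps K$ at every team and $\E d_\pi\le b(K)$ at every replacement.

\subsection{Memoryless Rules}

We say that an instance has at most $e^D$ \emph{behaviors}, where $D\ge1$, if the deterministic stationary policies produce at most $e^D$ distinct occupancy vectors from each start state.

\begin{theorem}\label{thm:zero}
There are absolute constants $c,C>0$ such that the following holds for every $\alpha\in(0,1]$ and $K\ge C\alpha^{-6}$. There are an instance with $M\le(K/\alpha)^C$ and $D\le C\alpha^{-16}K$, and a random pair of teams $\vs,\vs'$ that agree outside one uniformly random slot, such that:
\begin{enumerate}
\item[(1)] $\E J^*(\vs)\ge K/2$;
\item[(2)] every memoryless rule with $\E U(\vs)\ge\alpha K$ has $\E d_\pi\ge c\alpha^8K$ and $\E d_Q\ge c\alpha^8K$.
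\end{enumerate}
\end{theorem}

In particular, a memoryless rule with bounded churn can guarantee only an $O(K^{-1/8})$ fraction of the optimum. A polynomial dependence on $\alpha$ is unavoidable. Indeed, a rule can use its seed to pick $\lceil\alpha K\rceil$ slots and optimize over those agents alone. It has $\E U\ge\alpha J^*$ and expected churn at most $\lceil\alpha K\rceil^2/K$.

\begin{corollary}\label{cor}
On the instance of Theorem~\ref{thm:zero}, take a memoryless rule with $\E U(\vs)\ge\alpha K$.
\begin{enumerate}
\item[(a)] Suppose agent $j$ scores teammate $i$ by any function of $(j,s_j,i,s_i)$ and the seed, with ties broken by slot. Suppose $\pi_j$ depends only on the seed, $s_j$, and the slots and states of the top $W$ teammates. Then $W\ge c\alpha^8K/2$.
\item[(b)] Suppose that for each seed, $R(\vs)$ is a sum of terms that each depend on at most $d$ slots. Then $d\ge c^2\alpha^{16}K/512$.
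\end{enumerate}
\end{corollary}

For fixed $\alpha$, Theorem~\ref{thm:zero} uses $D=O(K)$. The next theorem shows that the threshold jumps once $D$ is of smaller order.

\begin{theorem}\label{thm:small}
Let $\eps\in(0,1/e)$.
\begin{enumerate}
\item[(a)] Every instance with at most $e^D$ behaviors has a memoryless rule with $\E U\ge(1-1/e)J^*-\eps K$ at every team and $\E d_\pi\le2\sqrt{KD/\eps}$ at every replacement.
\item[(b)] There is $c_\eps>0$ such that, for infinitely many $K$, there are an instance with $M$ polynomial in $K$ and $D\le K^{2/3}\log K$, and a random pair $\vs,\vs'$ that agree outside one slot, with the following properties. We have $\E J^*(\vs)\ge(1-o(1))K$, and every memoryless rule with $\E U(\vs)\ge(1-1/e+\eps)K$ has $\E d_\pi\ge c_\eps K$.
\end{enumerate}
\end{theorem}

\subsection{Rules with Memory}

A rule with memory can keep a plan until it becomes stale. If it may randomize, it can then replace the whole plan at an unpredictable time. A deterministic rule has to move the team over gradually. Halfway through, agents on the old and new plans can miss a quarter of the reward.

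\begin{theorem}\label{thm:memory}
Let $\eps\in(0,1/4)$.
\begin{enumerate}
\item[(a)] Every instance has a randomized rule with memory such that, for every sequence of teams fixed in advance, $\E U\ge J^*-\eps K$ and $\E d_\pi,\E d_Q\le2/\eps$ at every step.
\item[(b)] Every instance has a deterministic rule with memory such that $U\ge\frac34J^*-\eps K$ and $d_\pi,d_Q=O(\eps^{-2}\log(1/\eps))$ at every step.
\item[(c)] For every even $K$ there are an instance with two behaviors and $K^2$ sites, and a sequence of teams with $J^*=K$, such that every sequence of plans with $U\ge(\frac34+\eps)K$ has a step with $d_\pi\ge\eps K-2$ and a step with $d_Q\ge\eps K-2$.
\end{enumerate}
\end{theorem}

\textbf{Limitation.} The results concern the assignment value as the roster changes. We do not model the movement of agents between changes, and we make no claim about running time. The constants in the memoryless lower bounds are very small, and those instances have superpolynomially many actions. In the upper bounds, $d_\pi$ refers to the prescribed policies, which need not be greedy for $\vr_j$. Corollary~\ref{cor}(b) concerns feasible perceived rewards. It does not exclude low-order scores followed by an unstable $\arg\max$.

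\section{Hard Instances of Resource Collection}\label{sec:inst}

\textbf{Menu Instances.} All three constructions have the same form. A \emph{job} is a set of sites, and all jobs have the same size. Each start state has a menu of jobs, one per action. Taking a job moves the agent to a uniformly random site in it. Each site pays $1/\gamma$ and ends the agent's episode.

Let $m$ be the uniform measure on sites that gives every job mass $1$, and let $\sigma_j=\gamma\vr_j$ be agent $j$'s share of each site. Then $\sum_j\sigma_j\le1$, and the $Q$-value of a job $S$ is $\int_S\sigma_j\,dm$. If every agent picks one job, $F$ is the mass of their union. So the bounds on $d_\pi$ also apply to maximum coverage with one set per agent.

\subsection{Hidden Crowds}\label{sec:crowd}

This is the instance for Theorem~\ref{thm:zero}. Put
\[
\ell=\lceil1100/\alpha\rceil,\quad q=48\ell^5,\quad B=32\ell^2,\quad N=4\ell^{14}K,\quad P=8NK/\ell^2 .
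\]
For large $C$, the hypothesis on $K$ gives $K\ge q\log q$.

\textbf{Sites and Jobs.} The sites are $[P]\times[T]\times[B]$, where $T=\lceil6B\log(K\binom PN)\rceil$. The sites with first coordinate $u$ form \emph{patch} $u$. For each slot $j$ and each $N$-subset $y\subseteq[P]$, fix a word $w_{j,y}\in[B]^T$, such that any two words agree in at most $2T/B$ positions. Random words have this property with positive probability, since a given pair fails with probability at most $e^{-T/(3B)}$. Define the job
\[
S_{j,y}=\{(u,t,w_{j,y}(t)):u\in y,\ t\in[T]\}.
\]
The total mass of all sites is $PB/N=256K$. Two different jobs satisfy
\begin{equation}\label{eq:overlap}
m(S_{j,y}\cap S_{j',y'})\le\frac{|y\cap y'|}{N}\cdot\frac2B .
\end{equation}
A start state is a pair $(j,X)$ with a \emph{list} $X\subseteq[P]$. It has an idle action that reaches no site. If $|X|\le8N\ell^2$, it also has all jobs $S_{j,y}$ with $y\subseteq X$. The stated bounds on $M$ and $D$ follow.

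\textbf{Random Teams.} Independently for each patch $u$, draw a uniform set $I_u$ of $\ell^4$ slots and, independently, a popularity $z_u$ from
\[
\nu=(1-1/\ell)\,\mathrm{Unif}[1,2]+(1/\ell)\,\mathrm{Unif}[1,\ell^2].
\]
Given $(I,z)$, each slot $j\in I_u$ puts $u$ in its list $X_j$ independently with probability $\theta(z_u)=z_u/(2\ell^2)$. Other slots do not list $u$. Let $s_j=(j,X_j)$. To get $\vs'$, pick a uniform slot $i$ and resample its list given $(I,z)$. The rule does not see $(I,z)$.

A patch is \emph{quiet} if $z_u\le2$ and \emph{crowded} otherwise. A job is \emph{useful} if at least $10N/\ell$ of its patches are quiet. Most patches are quiet, but most patches on any one list are crowded. An agent therefore needs its teammates' lists to find a useful job.

\subsection{A Shared Convention}\label{sec:plane}

This is the instance for Theorem~\ref{thm:small}(b). Put $\beta=\eps/4$ and $q=\lceil48/\beta\rceil$. Take a large prime $p$ and $d=\lfloor\beta^3p/64\rfloor$. The slots are the $K=p^3+p^2+p+1$ planes of projective $3$-space over $\mathbb F_p$. A \emph{form} on a line, a plane or the whole space is a homogeneous polynomial of degree $d$ on the corresponding vector space, possibly zero.

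For each plane $H$, fix a map $\chi_H$ from the forms on $H$ onto $[q]$. The start state $(H,b)$ has one job for each form $f$ with $\chi_H(f)=b$.

The sites are triples $(L,t,e)$, with $L$ a line, $t\in[T]$ and $e\in\mathbb Z_{p+1}$. Number the planes through $L$ by $\iota_L(H)\in\mathbb Z_{p+1}$. The job $(H,f)$ is
\[
\{(L,t,\iota_L(H)+h_{L,t}(f|_L)):L\subset H,\ t\in[T]\}.
\]
The number $T$ and the maps $\chi_H$ and $h_{L,t}$ are chosen in Appendix~\ref{app:small}. If all agents use restrictions of one global form, their jobs partition the sites. In particular the total mass is $K$. The random team has independent uniform types $b_H\in[q]$, and $\vs'$ resamples one uniformly chosen type.

\subsection{Rows and Columns}\label{sec:grid}

This is the instance for Theorem~\ref{thm:memory}(c). The sites form a $K\times K$ grid. Initially agent $j$ can take only row $j$. One at a time, the agents are replaced by agents who can take row $j$ or column $j$. These are then replaced, one at a time, by agents who can take only column $j$. At every step $J^*=K$.

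\section{Related Work}

Locality guarantees in MARL commonly use decay of influence along a network~\citep{qu} or with distance~\citep{collaq,deweese}. \citet{hutchcroft} relate local coordination to the geometry of the network. Our rules may read the entire team, and only the change in their output is restricted. Learning with changing rosters is studied, for example, by \citet{wang} and \citet{akman}.

When interchangeable workers must meet changing task demands, memoryless assignments with polylogarithmic switching cost exist~\citep{berger}. Theorem~\ref{thm:zero} rules out an analogue for general reward assignment. With memory, Theorem~\ref{thm:memory}(a) is the standard lazy update argument~\citep{gupta}. Gradual transitions were used for matchings by \citet{solomon}. The constant $3/4$ also appears in \citet{dutting}, for coverage under a cardinality constraint with arriving elements and constant recourse.

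The proof of Theorem~\ref{thm:zero} draws on several earlier ideas. Hiding valuable items among shared ones goes back to the communication lower bounds of \citet{dno}. The difficulty of agreeing on information from correlated samples goes back to \citet{gacs} and \citet{ahlswede}. Agreement across independent samples is the notion of replicability of \citet{impagliazzo}. We connect such agreement to churn by applying an isoperimetric inequality inside a random pool of agents.

Theorem~\ref{thm:small}(b) combines the partition systems of \citet{feige} with the plane test of \citet{raz}. We reprove the version of that test that we need. Theorem~\ref{thm:small}(a) combines the usual concave relaxation of coverage~\citep{ageev} with entropy regularization.

\section{Conclusion}

We found the exact worst-case thresholds for stable reward assignment in four settings. If the plan is a function of the current team alone, no constant fraction of the optimum is compatible with sublinear churn in general. Remembering earlier plans gives a constant fraction with bounded churn. Two questions remain open: the right exponent of $\alpha$ in Theorem~\ref{thm:zero}, which lies between $2$ and $8$, and the memoryless threshold for MDPs of size polynomial in $K$.

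\appendix
\section{Proof and Lemmas}

For $f\ge0$, write $\Ent f=\E f\log f-\E f\log\E f$. We use the following standard facts; see \citet{blm} unless another source is given.
\begin{itemize}
\item Let $Z$ be a sum of independent bits with mean at most $\mu$. Then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$, and $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\mu$. Also $\Pr[Z\le\E Z/2]\le e^{-\E Z/8}$.
\item Suppose a function of $K$ independent variables changes by at most $1$ when one variable changes. Then it deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/K}$.
\item $\Ent$ is convex and $1$-homogeneous. On a product space, $\Ent f\le\sum_i\E\,\Ent_if$, where $\Ent_i$ acts on coordinate $i$.
\item The standard Gaussian satisfies the log-Sobolev inequality $\Ent f^2\le2\E|\nabla f|^2$. Multiplying a density by a function with $\sup/\inf\le A$ multiplies its log-Sobolev constant by at most $A$~\citep{holley}.
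\item \emph{Correlated sampling}~\citep{kt}: one random seed can produce a sample from every distribution on a finite set, so that the samples from $\pi$ and $\pi'$ differ with probability at most $2\,\mathrm{TV}(\pi,\pi')$.
\end{itemize}

\subsection{Lemmas}

\begin{lemma}\label{lem:pure}
On a menu instance, every memoryless rule can be turned into one that gives each agent a single action, without decreasing $\E U$ and at most doubling $\E d_\pi$.
\end{lemma}
\begin{proof}
Sample each agent's first action by correlated sampling, and assign the sites optimally. The claim follows from Eqn.~\ref{eq:F} and the convexity of $F$.
\end{proof}

The next lemma is a form of the edge-isoperimetric inequality.

\begin{lemma}\label{lem:iso}
Let $q\ge2$, and let $g:[q]^n\to[0,\infty)$ be nonzero on a fraction $\lambda>0$ of its domain. Let $x$ be uniform, and let $x^{(i)}$ resample coordinate $i$. Then
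\[
\sum_i\E|g(x)-g(x^{(i)})|\ge\frac{\log(1/\lambda)}{\log q}\,\E g .
\]
\end{lemma}
\begin{proof}
For $a\in[1/q,1]$ we have $a\log(1/a)\le2a(1-a)\log q$, because $\log(1/a)/(1-a)$ is decreasing. So every indicator $h$ on $[q]$ satisfies $\Ent h\le\log q\cdot\E|h(x)-h(x')|$, for independent uniform $x,x'$. Decomposing into level sets extends this to every $h\ge0$: the left side is subadditive and the right side is additive over level sets. Apply it in each coordinate, and use $\Ent g\ge\E g\log(1/\lambda)$, which follows from Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:hyper}
Let $z$ have independent coordinates in $[1,\ell^2]$, each with a density satisfying $\sup/\inf\le\ell^5$. Given $z$, draw finitely many independent bits: for each $u$, at most $\ell^4$ bits of mean $\theta(z_u)=z_u/(2\ell^2)$, and any number whose means do not depend on $z$. Let $A$ be an event determined by the bits, and let $\phi(z)=\Pr[A\mid z]$. Then
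\[
\E\phi^2\le(\E\phi)^{1+1/(2\ell^{13})}.
\]
\end{lemma}
\begin{proof}
Either $\phi\equiv0$, or $\phi$ is a positive polynomial on the cube. Assume the latter.

The uniform law on an interval of length at most $\ell^2$ is the image of a standard Gaussian under an $\ell^2/\sqrt{2\pi}$-Lipschitz map. So its log-Sobolev constant is at most $\ell^4$. By perturbation and tensorization,
\begin{equation}\label{eq:lsi}
\Ent f^2\le\ell^9\,\E|\nabla f|^2
\end{equation}
under the law of $z$.

Let $\psi$ be the gradient in $z$ of the log-likelihood of the bits. Its coordinate $\psi_u$ is a sum of at most $\ell^4$ terms $(\xi-\theta(z_u))/(z_u(1-\theta(z_u)))$, one for each bit $\xi$. Given $z$, these terms are independent and centered, and each has range at most $2$. For a unit vector $v$ and $t>0$, Hoeffding's lemma gives $\E[e^{t\langle v,\psi\rangle}\mid z]\le e^{t^2\ell^4/2}$. Since $\nabla\log\phi=\E[\psi\mid A,z]$, Jensen's inequality gives
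\[
t\langle v,\nabla\log\phi\rangle\le t^2\ell^4/2+\log(1/\phi).
\]
Optimizing over $t$ and $v$ yields $|\nabla\log\phi|^2\le2\ell^4\log(1/\phi)$.

Put $\kappa=\ell^{13}/2$ and $G(t)=-\log\E\phi^t\ge0$. Apply Eqn.~\ref{eq:lsi} to $f=\phi^{t/2}$ and divide by $\E\phi^t$. This gives $G(t)-tG'(t)\le\kappa t^2G'(t)$. Hence
\[
G(2)\ge G(1)\exp\int_1^2\frac{dt}{t+\kappa t^2}=G(1)\Big(1+\frac1{1+2\kappa}\Big),
\]
and $1+2\kappa\le2\ell^{13}$.
\end{proof}

\subsection{Thm.~\ref{thm:zero}}

We use the instance of Sec.~\ref{sec:crowd}, and refer to a job of agent $j$ by its patch set $y$.

\begin{lemma}\label{lem:opt}
$\E J^*(\vs)\ge K/2$.
\end{lemma}
\begin{proof}
A patch is quiet with probability at least $1/2$, and then $1/(2\ell^2)\le\theta\le1/\ell^2$. So the number of quiet patches in $X_j$ is binomial with mean between $2N$ and $8N$. Also $\E|X_j|\le4N\ell^2$. With probability at least $1-e^{-N/4}-e^{-4N\ell^2/3}\ge3/4$, agent $j$ has a job with only quiet patches. Let it take such a job when one exists, and be idle otherwise.

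Two given agents list at most $P(\ell^4/K)^2\ell^{-4}=8N\ell^2/K$ common quiet patches in expectation. By Eqn.~\ref{eq:overlap}, their jobs overlap in expected mass at most $1/(2K)$. So the union has expected mass at least $3K/4-\binom K2/(2K)\ge K/2$.
\end{proof}

We next show that nearly disjoint teams cannot agree on a useful job.

\begin{lemma}\label{lem:agree}
Fix a slot $j$ and a set $O\subseteq[K]\setminus\{j\}$ with $|O|\le6K/q$. Let $\mathcal L$ map each team to a set of at most $k$ jobs on agent $j$'s menu. Obtain $\tilde\vs$ from $\vs$ by resampling all lists outside $O\cup\{j\}$, given $(I,z)$. Then the expected number of useful jobs in $\mathcal L(\vs)\cap\mathcal L(\tilde\vs)$ is at most $2ke^{-K}$.
\end{lemma}
\begin{proof}
Call patch $u$ \emph{exposed} if $I_u\cap O\ne\emptyset$. Let $\cF$ consist of all sets $I_u$, the popularities of the exposed patches, and the lists of $O\cup\{j\}$.

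Given $j\in I_u$, patch $u$ is exposed with probability at most $\ell^4|O|/K\le1/(8\ell)$. So the number of exposed quiet patches in $X_j$ is binomial with mean at most $N/\ell$. The event that this number is at least $2N/\ell$ is determined by $\cF$ and has probability at most $e^{-N/(3\ell)}\le e^{-K}$. It contributes at most $ke^{-K}$. From now on, condition on a value of $\cF$ outside this event.

The unexposed popularities remain independent. Each has density proportional to $\nu$, $\nu\theta$ or $\nu(1-\theta)$. The density of $\nu$ lies between $\ell^{-3}$ and $1$, so all three satisfy $\sup/\inf\le\ell^5$.

An unexposed patch in $X_j$ has density proportional to $\nu\theta$. It is quiet with probability at most $2/\E_\nu z\le4/\ell$. A useful job $y\subseteq X_j$ needs at least $8N/\ell$ unexposed quiet patches among its $N$ patches. Therefore
\begin{equation}\label{eq:rare}
\Pr[y\text{ is useful}]\le e^{-N/\ell}.
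\end{equation}

Let $\phi_y(z)=\Pr[y\in\mathcal L(\vs)\mid z]$. The two teams are independent and identically distributed given $\cF$ and $z$. So the quantity to be bounded is $\sum_y\E[\phi_y^2\mathbf 1\{y\text{ useful}\}]$. Lemma~\ref{lem:hyper} applies to each $\phi_y$, as a function of the unexposed popularities. There are two cases.
\begin{itemize}
\item If $\E\phi_y\le e^{-N/(2\ell)}$, the lemma bounds the term by $e^{-N/(4\ell^{14})}\E\phi_y=e^{-K}\E\phi_y$.
\item Otherwise, Eqn.~\ref{eq:rare} bounds it by $e^{-N/\ell}\le e^{-N/(2\ell)}\E\phi_y\le e^{-K}\E\phi_y$.
\end{itemize}
Since $\sum_y\phi_y\le k$, the sum is at most $ke^{-K}$.
\end{proof}

The isoperimetric inequality turns this disagreement into churn.

\begin{lemma}\label{lem:core}
For each team $\vs$ and slot $j$, let $g_j(\vs)$ be a vector with entries in $[0,1]$, indexed by the jobs on agent $j$'s menu, with at most $\ell$ nonzero entries. Put $\Gamma=\E\sum_j\sum_{y\text{ useful}}g_{j,y}(\vs)$. Then
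\[
\E\sum_{j\ne i}\|g_j(\vs)-g_j(\vs')\|_1\ge\frac{\Gamma-K/q}{q\log q}.
\]
\end{lemma}
\begin{proof}
Fix $j$, and let $\Gamma_j$ be its contribution to $\Gamma$. Draw $(I,z)$, the list $X_j$, and $q$ conditionally independent candidate lists for every other slot. Call all of this the \emph{pool}. A point $x\in[q]^{K-1}$ selects a team from the pool. For uniform $x$, this team and $(I,z)$ have the same joint law as $\vs$ and $(I,z)$. Let $\lambda_y$ be the fraction of points $x$ at which $g_{j,y}>0$.

Take independent uniform $x,\tilde x$, and let $O$ be the set of slots where they agree. Then $\Pr[|O|>6K/q]\le2^{-6K/q}$. Given $O$, the two teams are distributed as in Lemma~\ref{lem:agree}. Applying that lemma to the support of $g_j$ gives
\[
\E\sum_{y\text{ useful}}\lambda_y^2\le\ell\big(2^{-6K/q}+2e^{-K}\big)\le3\ell e^{-4K/q}\le e^{-2K/q},
\]
where the last step uses $K\ge q\log q$.

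Since $\E_xg_{j,y}\le\lambda_y$, the useful jobs with $\lambda_y>e^{-K/q}$ contribute at most $e^{K/q}e^{-2K/q}\le1/q$ to $\Gamma_j$. Apply Lemma~\ref{lem:iso} to every other useful job and average over the pool:
\[
\sum_{i\ne j}\E\|g_j(x)-g_j(x^{(i)})\|_1\ge\frac{K}{q\log q}\,(\Gamma_j-1/q).
\]
Either $x^{(i)}=x$, or the two selected teams are distributed as $(\vs,\vs')$ with slot $i$ resampled. Sum over $j$ and divide by $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Part (1) is Lemma~\ref{lem:opt}. For part (2), we apply Lemma~\ref{lem:core} for each seed and average. The crowded patches have expected total mass at most $256K/\ell$. A job that is not useful has mass less than $10/\ell$ outside them.

\textbf{Policies.} By Lemma~\ref{lem:pure}, assume each agent takes a single action. Let $g_j$ be the indicator of its job, or zero if it is idle. Then $\alpha K\le\E F\le\Gamma+266K/\ell$, so $\Gamma-K/q\ge\alpha K/2$. A change of action alters $g_j$ by at most $2$ in $\ell_1$. Accounting for Lemma~\ref{lem:pure}, the original rule has
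\[
\E d_\pi\ge\frac{\alpha K}{8q\log q}.
\]

\textbf{$Q$-functions.} Return to the original rule. Let $Q_j(y)$ be the $Q$-value of job $y$. Let $t_j$ be the $(\ell+1)$-st largest of these values, or $0$ if there are at most $\ell$ jobs. Put $g_{j,y}=(Q_j(y)-t_j)_+$. It has at most $\ell$ nonzero entries. Order statistics are $1$-Lipschitz in the sup norm, so for $j\ne i$,
\[
\|g_j(\vs)-g_j(\vs')\|_1\le4\ell\max_y|Q_j(y)-Q_j'(y)|.
\]
Summing over the top $\ell+1$ jobs and using Eqn.~\ref{eq:overlap} gives
\[
(\ell+1)t_j\le\int\sigma_j\,dm+\binom{\ell+1}2\frac2B .
\]
Hence $\sum_jt_j\le257K/\ell$. Whether or not the best job is useful,
\[
\max_yQ_j(y)\le t_j+\sum_{y\text{ useful}}g_{j,y}+\frac{10}\ell+\int_{\text{crowded}}\sigma_j\,dm .
\]
Thus $\alpha K\le\E U\le\Gamma+523K/\ell$, and again $\Gamma-K/q\ge\alpha K/2$. Lemma~\ref{lem:core} gives
\[
\E d_Q\ge\frac{\alpha K}{8\ell q\log q}.
\]
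Both bounds are at least $c\alpha^8K$ for an absolute $c>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) For $j\ne i$, the policy $\pi_j$ is unchanged unless $i$ is among its top $W$ teammates in $\vs$ or in $\vs'$. The slot $i$ is uniform, and it is independent of each of these teams separately. So this has probability at most $2W/K$, and $\E d_\pi\le2W$.

(b) Fix the seed and $(I,z)$, so that the slots are independent. Use the Hilbert norm $\|\sigma\|^2=\sum_j\int\sigma_j^2\,dm\le256K$. The orthogonal (Hoeffding) decomposition $\sigma=\sum_S\sigma^S$ has $\sigma^S=0$ for $|S|>d$. Therefore
\[
\E\|\sigma(\vs)-\sigma(\vs')\|^2=\frac2K\sum_S|S|\,\E\|\sigma^S\|^2\le512d.
\]
Every job has mass $1$, so Cauchy--Schwarz gives $\E d_Q\le\sqrt{512dK}$.
\end{proof}

\subsection{Thm.~\ref{thm:small}}\label{app:small}

\begin{proof}[Proof of part (a)]
Fix one policy for each behavior, and let $\pi_j$ be a distribution over the behaviors of agent $j$. Define
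\[
\bar F(\pi)=\sum_xr_e(x)\int_0^\infty\min\Big\{1,\sum_j\Pr_{\mu_j\sim\pi_j}[\mu_j(x)>v]\Big\}\,dv .
\]
This function is concave and equals $F$ on point masses. Since $F$ is convex, $J^*$ is attained by deterministic stationary policies, so $\max\bar F\ge J^*$. Including one more agent raises $\bar F$ by an amount in $[0,1]$.

Let $\pi$ maximize $\bar F+\lambda\sum_jH(\pi_j)$, where $H$ is Shannon entropy and $\lambda=\eps/D$. Then $\bar F(\pi)\ge J^*-\eps K$. Draw the behaviors by correlated sampling, with independent seeds for different slots, and assign the sites optimally. The inequality $1-\prod_j(1-p_j)\ge(1-1/e)\min\{1,\sum_jp_j\}$ gives $\E U\ge(1-1/e)\bar F(\pi)$.

Now let $\vs,\vs'$ differ in slot $i$. Maximizing the two objectives over $\pi_i$ leaves functions $G,G'$ of the other agents' distributions, with $|G-G'|\le1+\eps\le2$. Each is a concave function plus $\lambda\sum_{j\ne i}H(\pi_j)$. Entropy is $1$-strongly concave in $\ell_1$, so the maximizers $\pi,\pi'$ satisfy
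\[
\lambda\sum_{j\ne i}\|\pi_j-\pi_j'\|_1^2\le\big(G(\pi)-G(\pi')\big)+\big(G'(\pi')-G'(\pi)\big)\le4 .
\]
By correlated sampling and Cauchy--Schwarz, $\E d_\pi\le\sum_{j\ne i}\|\pi_j-\pi_j'\|_1\le2\sqrt{KD/\eps}$.
\end{proof}

For part (b), use the notation of Sec.~\ref{sec:plane}. Given a form $f_H$ on every plane, call two planes \emph{consistent} if their forms have the same restriction to the intersection. Every plane is consistent with itself. The following is a version of the test of \citet{raz}.

\begin{lemma}\label{lem:plane}
Let $1\le d\le\beta^3p/64$. If at least $\beta K^2$ ordered pairs are consistent, then some global form restricts to $f_H$ on at least $\beta K/4$ planes.
\end{lemma}
\begin{proof}
Put $\delta=\beta^3/64$. Two inconsistent forms agree at no more than $d$ points of their common line. A plane consistent with both contains one of those points, and each point lies on at most $K/p$ planes. So in the consistency graph, a nonadjacent pair has at most $\delta K$ common neighbors.

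At least $\beta K/2$ vertices have degree at least $\beta K/2$. Counting triples, one of them has a neighborhood $\mathcal N$ with at most $2\delta K^2/\beta$ ordered nonadjacent pairs. The number of vertices in $\mathcal N$ with more than $|\mathcal N|/4$ non-neighbors in $\mathcal N$ is at most
\[
\frac{8\delta K^2}{\beta|\mathcal N|}\le\frac{32\delta}{\beta^3}|\mathcal N|=\frac{|\mathcal N|}2 .
\]
Any two of the remaining vertices have at least $|\mathcal N|/2>\delta K$ common neighbors. They therefore form a clique, of size at least $\beta K/4$.

Choose $2d+2$ planes $H_1,H_2,\dots$ in this clique with no three through a line. This can be done greedily, since at most $18d^2p<\beta K/4$ planes are excluded at each step. Let $\Lambda_i$ be a linear equation of $H_i$.

Suppose a global form $f$ matches $f_{H_i}$ for all $i<n$. Then $f_{H_n}-f|_{H_n}$ vanishes on $n-1$ distinct lines of $H_n$. So it is a multiple of the restriction of $\prod_{i<n}\Lambda_i$, and it is zero if $n-1>d$. Lifting this multiple and adding it to $f$ gives a global form that also matches $f_{H_n}$. By induction, one form $f$ matches on all the chosen planes.

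Any other plane $H$ in the clique meets the chosen planes in at least $d+1$ distinct lines. The form $f_H-f|_H$ vanishes on all of them, so it is zero.
\end{proof}

\begin{proof}[Proof of part (b)]
All limits are for $p\to\infty$ with $\eps$ fixed.

\textbf{The Optimum.} Choose each $\chi_H$ uniformly at random among all maps. With probability $1-o(1)$, all of them are onto. For fixed types $b$, let $Z$ count the global forms $f$ with $\chi_H(f|_H)=b_H$ for all $H$. Then $\E Z^2/(\E Z)^2=\E\,q^{A}$, where $A$ is the number of planes on which two independent uniform global forms agree. Distinct forms agree on at most $d$ planes. Hence
\[
\frac{\E Z^2}{(\E Z)^2}\le1+q^dK\,p^{-\binom{d+2}2}+q^Kp^{-\binom{d+3}3}=1+o(1).
\]
So $Z>0$ with probability $1-o(1)$, and in that case $J^*=K$. Fix onto maps $\chi_H$ for which $\E J^*(\vs)\ge(1-o(1))K$.

\textbf{Value Implies Consistency.} Consider any choice of forms on the planes through a line $L$. Group these planes by the restriction of their form to $L$, and let $w_1,w_2,\dots$ be the fractions in the groups. For a uniformly random map $h_{L,t}$, the expected fraction of the sites $(L,t,\cdot)$ that is covered equals
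\[
1-\prod_n(1-w_n)\le1-\frac1e+\frac12\sum_nw_n^2 .
\]
Here we used $0\le e^{-w}-(1-w)\le w^2/2$. There are $p^{(d+1)(p+1)}$ choices of restrictions. By Hoeffding's inequality, we can fix $T=O(\eps^{-2}p^2\log p)$ maps for each line so that this bound holds on average over $t$, up to $\eps/2$, for all choices.

Let $\zeta$ be the fraction of ordered pairs of planes that are consistent. Two distinct planes meet in exactly one line. Averaging over lines gives
\[
F/K\le1-1/e+(\zeta+1/p)/2+\eps/2 .
\]

\textbf{Consistency Implies Churn.} By Lemma~\ref{lem:pure}, assume each agent picks one form $f_H$. The hypothesis on $\E U$ gives $\E\zeta\ge\eps-1/p\ge2\beta$. So $\zeta\ge\beta$ with probability at least $\beta$.

For a global form $f$, let $a_f$ be the fraction of planes with $f_H=f|_H$, and put $g_f=(a_f-\beta/8)_+$. Lemma~\ref{lem:plane} gives $\E\sum_fg_f\ge\beta^2/8$. For any seed, $g_f>0$ requires $b_H=\chi_H(f|_H)$ on at least $\beta K/8\ge6K/q$ planes. This has probability at most $2^{-\beta K/8}$. Lemma~\ref{lem:iso} therefore gives
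\[
\E\|g(\vs)-g(\vs')\|_1\ge\frac{\beta^3\log2}{64\log q}.
\]
Fewer than $k=\lceil16/\beta\rceil$ of the $g_f$ are nonzero at any team. Otherwise $K\ge k\beta K/8-\binom k2d$, which fails for large $p$. Hence $\|g(\vs)-g(\vs')\|_1\le2k(d_\pi+1)/K$. It follows that $\E d_\pi\ge c_\eps K$ for large $p$.
\end{proof}

\subsection{Thm.~\ref{thm:memory}}

Here policies are defined on all states of the MDP, so an old plan can be applied to a new team. Each replaced agent lowers its value by at most $1$.

\begin{proof}[Proof of part (a)]
Start with an optimal plan. At each step, recompute an optimal plan with probability $\min\{1,2/(\eps K)\}$, and otherwise keep the current one. Both expected churns are at most $2/\eps$. The age $\tau$ of the plan has $\E\tau\le\eps K/2$, and $U\ge J^*-2\tau$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $n=\lceil7/\eps\rceil$. If $K<n^2\log n$, recompute at every step. Otherwise put $h=\lfloor K/n^2\rfloor\ge K/(2n^2)$, and use epochs of $L=nh\le K/n$ steps.

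At the start of an epoch, the current plan $\mathcal A$ is optimal for the team at the start of the previous epoch (initially, for $\vs^0$). Compute an optimal plan $\mathcal B$ for the current team. Take both plans to give each site wholly to one owner. Let $u_x$ and $v_x$ be the contributions of site $x$ to their values. During the epoch we move from $\mathcal A$ to $\mathcal B$.

\textbf{Checkpoints.} Split the slots into $n$ batches. At checkpoint $k\in\{0,\dots,n\}$, the first $k$ batches follow $\mathcal B$ and the rest follow $\mathcal A$. Site $x$ can earn $u_x$ if its $\mathcal A$-owner follows $\mathcal A$, and $v_x$ if its $\mathcal B$-owner follows $\mathcal B$. Assign it to the better available owner, if there is one. Call the total the \emph{nominal} value. Checkpoints $0$ and $n$ are $\mathcal A$ and $\mathcal B$.

Suppose the slots are put into batches independently and uniformly, and write $t=k/n$. The expected nominal contribution of site $x$ is at least
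\[
(1-t)u_x+tv_x-t(1-t)\min\{u_x,v_x\}\ge\tfrac34\big((1-t)u_x+tv_x\big).
\]
Moving one slot changes the nominal value by at most $1$. So a checkpoint falls $K/n$ below its mean with probability at most $e^{-2K/n^2}\le n^{-2}$. The same bound applies to a batch having more than $2K/n$ slots. Since $(2n+1)n^{-2}<1$, some split avoids all these events. Use the first such split in a fixed order.

\textbf{Interpolation.} Spend $h$ steps between consecutive checkpoints. Interpolate the perceived rewards linearly, which keeps them feasible. Switch the policies of the current batch evenly over these steps. Each step has $d_Q\le K/h\le2n^2$ and $d_\pi\le\lceil2K/(nh)\rceil\le4n$.

Agents outside the current batch keep their policies, so their nominal value is linear along the interpolation. Discarding the batch costs at most $2K/n$. At any time in the epoch, at most $2L$ replacements have occurred since either plan was computed. So both plans had value at least $J^*-2L$, and the true value is within $2L$ of the nominal one. Altogether,
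\[
U\ge\tfrac34(J^*-2L)-K/n-2K/n-2L\ge\tfrac34J^*-7K/n\ge\tfrac34J^*-\eps K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (c)]
Use the instance of Sec.~\ref{sec:grid}. We may assume $\eps K>2$.

\textbf{Policies.} Let $p_j$ be the probability that agent $j$ takes its row, and let $\bar p$ be the average. Since $\max\{p_i,1-p_j\}\le1-(1-p_i)p_j$, we have
\[
U\le F\le1+K\big(\tfrac34+(\bar p-\tfrac12)^2\big),
\]
where the first term accounts for the diagonal sites. So $|\bar p-\frac12|\ge\sqrt{\eps-1/K}$ at every step. As $\bar p$ goes from $1$ to $0$, some step has $d_\pi\ge2K\sqrt{\eps-1/K}-1\ge\eps K-2$.

\textbf{$Q$-functions.} At each step, choose a greedy action for every agent. Consider the first step at which fewer than $K/2$ of these actions are rows, and let $i$ be the replaced slot. Start from the previous step's greedy actions, and switch the agents other than $i$ to their new actions one at a time. Some intermediate profile has exactly $K/2$ rows. It covers mass $3K/4$, so its value under the old perceived rewards is at most $3K/4$.

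Under the old rewards, each old action is at least as good as the new one. So the value of that profile is at least the old-reward value of the new actions of all agents other than $i$. The latter is at least $(\frac34+\eps)K-1-d_Q$. Hence $d_Q\ge\eps K-1$.
\end{proof}

\end{document}
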